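# Fixed-Time ISS for Feedback Optimization with an Unknown Gain Matrix: Time-Invariant Controllers with Horizon Linear in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-time input-to-state stability (FxT-ISS) of discrete-time feedback optimization loops whose measured residual is affine in the $n$ decision variables. The constant gain matrix is known only to lie in a compact set, and one continuous time-invariant controller must serve the whole set, starting from arbitrary memory. For convex sets of nonsingular matrices, we construct a globally Lipschitz controller whose error after $n+1$ iterations is bounded linearly by the recent disturbances. No deterministic causal controller is faster if the set contains an open set of positive definite Hessians. For arbitrary compact sets, we show that whenever a controller that is semidifferentiable at the origin achieves local exponential stability for every matrix, a globally Lipschitz controller achieves FxT-ISS with horizon $156(n+3)+1$. A homotopy condition identifies these sets.

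## I. INTRODUCTION

A main attraction of feedback optimization is that its asymptotic stability survives moderate model errors [5]. Exact convergence in a bounded number of iterations is more fragile. Rubaiyat and Poveda [1], [2] developed Lyapunov tools for *fixed-time input-to-state stability* (FxT-ISS) in discrete time, and proved in [1] that a Newton-based feedback optimization loop has this property. Their controller inverts the exact Hessian. If the true gain is $H$ and the controller uses $H_0$, each iteration multiplies the error by $I-H_0^{-1}H$, which is generally not nilpotent. We therefore ask whether the loop can be made FxT-ISS *without knowing its gain matrix*, while remaining continuous and time-invariant, with the controller's memory included in the state that must vanish.

Fixed-time ISS designs for linear systems appear in [3], and unknown delays are treated in [4]. For an unknown matrix, the closest results concern secant methods. On nonsingular linear systems, Broyden's method terminates in $2n$ steps [6], and a projected variant in $n+1$ steps [7]. These updates divide by quantities that vanish on degenerate data, so they do not define continuous dynamics. Periodic controllers can stabilize finite families of plants simultaneously [8], but they use a counter that never stops. Universal adaptive controllers [9] handle any invertible gain, but their adaptive state need not return to the origin. On the negative side, linear integral control requires knowledge of the sign of the determinant of the gain [10], and continuous stabilization is subject to homotopy obstructions [11], [12]. We know of no earlier continuous time-invariant design that is FxT-ISS for an open set of gain matrices.

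This paper makes two contributions. First, for every compact convex set of nonsingular gains, we give a globally Lipschitz controller that removes the effect of all initial conditions from the error in $n+1$ iterations. This number is optimal when the set contains an open set of positive definite Hessians. We also show that a controller differentiable at the origin can succeed only if all the gains have the same determinant. Second, for arbitrary compact sets and controllers that are semidifferentiable at the origin, we show that FxT-ISS is achievable exactly when local exponential stability is. A horizon linear in $n$ then suffices, regardless of the size, shape, or conditioning of the set. Both constructions yield finite-horizon Lyapunov functions in the sense of [1].

Section II contains the preliminaries. Sections III and IV state the results, Section V proves them, and Section VI concludes.

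## II. PRELIMINARIES

### A. Notation

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\mathbb S^{m-1}$ for the unit sphere of $\mathbb R^m$. The pseudoinverse of $S$ is $S^\dagger$, and $\sigma_j(S)$ is its $j$-th largest singular value. Let $\operatorname{sat}(t):=\min\{1,\max\{0,t\}\}$.

A map $K$ is *homogeneous* if $K(ty)=tK(y)$ for all $t\ge0$. It is *semidifferentiable at the origin* if $K(y)=K_0(y)+o(|y|)$ for some continuous homogeneous $K_0$. Among maps vanishing at the origin, this class contains the differentiable, the continuous piecewise smooth, and the continuous homogeneous ones.

### B. Fixed-Time ISS

Following [1], the origin of $x^+=g(x,u)$ is *FxT-ISS with horizon $M$* if all solutions satisfy

$$|x(k)|\le\max\Big\{\beta(|x(0)|,k),\ \gamma\big(\max_{j<k}|u(j)|\big)\Big\}.$$

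Here $\gamma\in\mathcal K$, $\beta(\cdot,k)\in\mathcal K$ for $k<M$, $\beta$ is nonincreasing in $k$, and $\beta(\cdot,k)=0$ for $k\ge M$.

A *finite-horizon FxT-ISS Lyapunov function* is a continuous $V$ that lies between two $\mathcal K_\infty$ functions of $|x|$, satisfies $V(x^+)\le\rho V(x)+\sigma(|u|)$ with $\rho<1$ and $\sigma\in\mathcal K_\infty$, and is bounded after $M$ steps by a $\mathcal K_\infty$ function of the inputs alone. The next lemma uses the function of [1, Prop. 3].

**Lemma 1.** Let $g$ be globally Lipschitz, let $F:=g(\cdot,0)$, and suppose that $F^M\equiv0$. Then the origin is FxT-ISS with horizon $M$, and $V(x):=\sum_{j<M}2^j|F^j(x)|$ is a finite-horizon FxT-ISS Lyapunov function. All gains are linear, with slopes that depend only on $M$ and the Lipschitz constant. □

### C. The Uncertain Loop

Let $v\in\mathbb R^n$ be the decision variable and $e:=v-v^\star$ its error relative to an unknown target. The controller measures a residual $p$, updates its memory $z\in\mathbb R^d$, and applies a step $s$:

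$$p=He+u_p,\qquad s=\kappa(p,z),\qquad e^+=e+s+u_e,\qquad z^+=\zeta(p,z)+u_z. \tag{1}$$

The constant matrix $H$ is an unknown element of a known nonempty compact set $\mathcal H\subset\mathbb R^{n\times n}$. The input $u=(u_p,u_e,u_z)$ collects measurement noise, drift of the target, and computational errors.

A *controller* is a continuous map $K=(\kappa,\zeta)$, independent of $H$, with $K(0)=0$. The state is $x=(e,z)$, and $F_H$ denotes the closed-loop map for $u=0$.

System (1) is the lifted loop of [1, Sec. IV-B]. One iteration is one hold interval of a plant with finite settling time, and time invariance refers to this iteration index. If $G$ is the plant's steady-state sensitivity, (1) covers the following cases.

- If $p$ is the measured gradient of a strongly convex quadratic cost, then $H$ is its Hessian.
- If $p=y-y_{\rm ref}$ for a square plant, then $H=G$ and $v^\star$ minimizes the tracking error.
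- If the residual of [1], with cost weights $R$ and $Q_y$, is formed from a nominal sensitivity $G_0$, then $H=R+G_0^\top Q_yG$. In this case $v^\star$ is the zero of that residual, which only approximates the optimizer [5].

## III. FXT-ISS UNDER CONVEX UNCERTAINTY

### A. Main Result

Our first main result covers, for example, all Hessians between two positive multiples of the identity.

**Theorem 1.** Let $\mathcal H$ be a compact convex set of nonsingular matrices. There exist a globally Lipschitz homogeneous controller with $d=2n^2$ and a constant $C$ such that, for every $H\in\mathcal H$, the origin of (1) is FxT-ISS with horizon $2n+1$. Moreover, for every initial state $(e(0),z(0))$,

$$|e(k)|\le C\max_{k-n-1\le j<k}|u(j)|,\qquad k\ge n+1. \tag{2}$$

□

The controller is a secant method. It cannot know how many of its stored data pairs are genuine, so it blends $n$ estimates in such a way that older pairs never override newer ones that are genuine and well conditioned.

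### B. Limits on Speed and Smoothness

The next result shows that $n+1$ cannot be lowered in (2). Its proof is a resisting-oracle argument in the style of [13].

**Proposition 1.** Suppose that $\mathcal H$ contains a nonempty open subset of the symmetric positive definite matrices, and let $u=0$. For every deterministic rule that computes $s(k)$ from $p(0),\dots,p(k)$, continuous or not, there exist $H\in\mathcal H$ and $e(0)$ such that $e(n)\ne0$. □

Nonsmoothness is also unavoidable in general.

**Proposition 2.** If a controller that is differentiable at the origin makes (1) FxT-ISS for every $H\in\mathcal H$, then $\det H$ is constant on $\mathcal H$. □

## IV. FXT-ISS UNDER ARBITRARY COMPACT UNCERTAINTY

### A. Main Condition and Result

Without convexity, blended estimates may be singular, and FxT-ISS may be unattainable. Define

$$\mathcal E:=\{(e,He):e\in\mathbb R^n,\ H\in\mathcal H\},\qquad \mathcal E_q:=(\mathcal E\times\mathbb R^q)\setminus\{0\},$$

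and fix $H_0\in\mathcal H$.

**Definition 1.** The set $\mathcal H$ is *untwisted* if its elements are nonsingular and, for some $q\ge0$, the maps

$$(e,p,b)\mapsto(e,b),\qquad (e,p,b)\mapsto(H_0^{-1}p,b) \tag{3}$$

from $\mathcal E_q$ to $\mathbb R^{n+q}\setminus\{0\}$ are homotopic. □

Restricting the homotopy to the graph of one matrix shows that all determinants in an untwisted set have the same sign. Hence the choice of $H_0$ is immaterial. The following is our second main result.

**Theorem 2.** For a nonempty compact set $\mathcal H\subset\mathbb R^{n\times n}$, the following are equivalent.

(a) Some globally Lipschitz homogeneous controller makes the origin of (1) FxT-ISS for every $H\in\mathcal H$, with common linear gains and horizon $M=156(n+3)+1$.

(b) Some controller that is semidifferentiable at the origin makes the origin FxT-ISS for every $H\in\mathcal H$.

(c) Some controller that is semidifferentiable at the origin makes the origin of $x^+=F_H(x)$ locally exponentially stable for every $H\in\mathcal H$.

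(d) The set $\mathcal H$ is untwisted. □

By Proposition 1, the linear order of $M$ is optimal in the worst case. The construction uses (d) to keep the *direction* of the state moving at all times. This motion acts as a clock that schedules probing steps and Newton steps. A Newton step that is only partly applied changes the size of the state but not its direction, so the clock is undisturbed.

**Remark 1.** The closed-loop maps that we construct are homogeneous and nonzero, so their images are unbounded. By [1, Prop. 3], they admit no extinction-based Lyapunov function, whereas Lemma 1 provides a finite-horizon one. □

**Remark 2.** Condition (d) still governs fixed-time convergence when stabilization is trivial. Replace $e+s$ in (1) by $\alpha e+s$, with $\alpha>0$ known. For a homogeneous controller $K$, the closed-loop map is $\alpha$ times the map $F_H$ of the controller $K/\alpha$. Hence (a), (b), and (d) remain equivalent, although (c) holds for every $\mathcal H$ when $\alpha<1$. □

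### B. Examples

**Example 1 (Finitely many gains).** Suppose that $\mathcal H$ is finite, and that its elements and the differences of distinct elements are nonsingular. Then $\mathcal E_0$ is a disjoint union of punctured graphs, and the homotopy can be chosen separately on each. Thus (a) holds if and only if all determinants have the same sign. In particular, it holds for $\{I,-I\}$ exactly when $n$ is even. □

**Example 2 (The determinant is not enough).** Identify $\mathbb R^2$ with $\mathbb C$ and let $\varpi:=\exp(2\pi i/5)$. For $j=0,\dots,4$, let $H_j$ be the real-linear map that sends $\varpi^j,\varpi^{j+1}$ to $\varpi^{2j},\varpi^{2j+2}$. These five matrices have the same positive determinant.

The map $\Psi$ that equals $H_j$ on the $j$-th sector is continuous and has degree two. Composing the maps (3) with $(e,b)\mapsto(e,\Psi(e),b)$ gives maps of degrees one and two. Hence (a)–(c) all fail. □

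**Example 3 (Channels with a common unknown rotation).** Consider $k$ complex or quaternionic channels, all multiplied by the same unknown unit scalar $c\in\mathbb S^i$, where $i=1$ or $i=3$. Denote this gain by $H_c$. Then (a) holds *if and only if $k$ is even in the complex case, and a multiple of $24$ in the quaternionic case.*

To see this, take $H_0=I$, and let $\mathcal G_j$ be the space of degree-one self-maps of $\mathbb S^{j-1}$. If $\mathcal H$ is untwisted, then $c\mapsto\operatorname{diag}(H_c,I_q)$ is null-homotopic in $\mathcal G_{n+q}$ for all large $q$. Conversely, a null-homotopy in $\mathcal G_n$ gives Definition 1 with $q=0$, because $(c,e)\mapsto(e,H_ce)$ is a homeomorphism from $\mathbb S^i\times(\mathbb R^n\setminus\{0\})$ onto $\mathcal E_0$.

We now use classical facts (see [17], [18]). For $j\ge i+3$, the group $\pi_i(\mathcal G_j)$ is the $i$-th stable stem, which is $\mathbb Z/2$ for $i=1$ and $\mathbb Z/24$ for $i=3$. In both cases the $J$-homomorphism maps the cyclic group $\pi_i(SO)$ onto it. The family $H_c$ represents $k$ times a generator of $\pi_i(SO)$. Since $n\ge i+3$ whenever the divisibility condition holds, the claim follows. □

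## V. PROOFS

Time is written as a subscript in this section.

### A. Proof of Lemma 1

By the Lipschitz property and induction on $j$,

$$|x_{k+j}-F^j(x_k)|\le C\max_{k\le i<k+j}|u_i|,\qquad 1\le j\le M. \tag{4}$$

Since $F^M\equiv0$, we have $F(0)=0$. Taking $j=M$ in (4) bounds the state at all times $k\ge M$ by the inputs alone. Taking $k=0$ bounds the transient. This proves FxT-ISS.

The function $V$ is Lipschitz, with $V(0)=0$, $V(x)\ge|x|$, and $V(F(x))=\frac12(V(x)-|x|)$. Together with (4), these facts give the three Lyapunov conditions. ∎

### B. Proof of Theorem 1

*Step 1: The controller.* Choose $\rho>0$ such that the compact convex set $\mathcal H_\rho$ of matrices within Frobenius distance $\rho$ of $\mathcal H$ contains no singular matrix. Let $B\ge1$ bound $\|A\|_F$ and $\|A^{-1}\|$ on $\mathcal H_\rho$, and put $c_j:=(6B^2)^{-j}$.

The memory is a shift register holding the last $n$ steps and the last $n$ residuals. For $1\le j\le n$, it determines

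$$S_j:=[s_{k-1},\dots,s_{k-j}],\qquad Y_j:=[p_k-p_{k-1},\dots,p_{k-j+1}-p_{k-j}].$$

Entries with negative time index are arbitrary initial data.

Set $s:=0$ if $p=0$, and suppose now that $p\neq0$. If $S_j$ has rank $j$, let $Q_j:=S_jS_j^\dagger$, $A_j:=Y_jS_j^\dagger$, and

$$\tilde H_j:=\arg\min_{H'\in\mathcal H}\Big\{\|H'Q_j-A_j\|_F^2+\frac{\rho^2}{4B^2}\|H'\|_F^2\Big\},$$

$$R_j:=A_j-\tilde H_jQ_j,\qquad H_j:=\tilde H_j+R_j,$$

$$\lambda_j:=\operatorname{sat}\Big(\frac{2\sigma_j(S_j)}{c_j|p|}-1\Big)\operatorname{sat}\Big(2-\frac{2\|R_j\|_F}{\rho}\Big).$$

If $S_j$ has smaller rank, let $\lambda_j:=0$. Starting from any fixed $\hat H_0\in\mathcal H$, define

$$\hat H_j:=(1-\lambda_j)\hat H_{j-1}+\lambda_jH_j,\qquad s:=-\hat H_n^{-1}p,$$

where terms with zero weight are omitted. If $\lambda_j>0$, then $H_j\in\mathcal H_\rho$. Hence $\hat H_n\in\mathcal H_\rho$ and $|s|\le B|p|$. The controller is homogeneous.

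Its key property is that, for $H\in\mathcal H$,

$$Y_j=HS_j\ \text{ and }\ \sigma_j(S_j)\ge c_j|p|\quad\Longrightarrow\quad(\hat H_n-H)S_j=0. \tag{5}$$

Indeed, testing the minimization with $H'=H$ gives $\|R_j\|_F\le\rho/2$, so $\lambda_j=1$. Thus $\hat H_n$ is a convex combination of matrices $H_i$ with $i\ge j$. Each of these satisfies $H_iS_i=Y_i$, whether or not the older data are genuine. In particular, $H_iS_j=Y_j$.

*Step 2: Lipschitz continuity.* Within $\{p\ne0\}$, the closure of $\{\lambda_j>0\}$ lies in the open set where $\sigma_j(S_j)>c_j|p|/4$ and $\|A_j\|_F<B+2\rho$. On this set, dropping the index $j$,

$$dQ=(I-Q)\,dS\,S^\dagger+\big((I-Q)\,dS\,S^\dagger\big)^\top,$$

$$dA=(dY-A\,dS)S^\dagger+A(S^\dagger)^\top dS^\top(I-Q).$$

So $Q_j$ and $A_j$ have local Lipschitz constants $O(1/|p|)$ there.

The matrix $\tilde H_j$ is Lipschitz in $(Q_j,A_j)$. Indeed, it minimizes a uniformly strongly convex function over a fixed compact convex set, and the gradient of that function is Lipschitz in these bounded parameters. The first factor of $\lambda_j$ varies only where $\sigma_j(S_j)$ is comparable to $|p|$.

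Consequently, $\hat H_n$ has local Lipschitz constants $O(1/|p|)$, and those of $s$ are uniformly bounded on $\{p\neq0\}$. Since $|s|\le B|p|$, the controller is globally Lipschitz.

*Step 3: Termination.* Let $u=0$. If $p_k=0$, the residual stays at zero, so suppose that $p_0,\dots,p_n$ are nonzero. With $\hat H$ denoting the estimate used at time $k$,

$$p_{k+1}=(H-\hat H)s_k,\qquad |p_{k+1}|\le2B|s_k|\le2B^2|p_k|. \tag{6}$$

Let $Z_k:=[s_{k-1},\dots,s_0]$. We claim that $\sigma_k(Z_k)\ge c_k|p_k|$ for $1\le k\le n$. For $k=1$, this follows from (6).

Suppose that the claim holds for some $k<n$. Write $s_k=Z_k\alpha+s^\perp$, with $s^\perp$ orthogonal to the range of $Z_k$. Then $|\alpha|\le B/c_k$, and (5)–(6) give $|p_{k+1}|\le2B|s^\perp|$. For any vector

$$y=ts_k+Z_k\alpha'=ts^\perp+Z_k(\alpha'+t\alpha),$$

orthogonality and (6) yield

$$|t|\le\frac{2B|y|}{|p_{k+1}|},\qquad|\alpha'+t\alpha|\le\frac{|y|}{c_k|p_k|}\le\frac{2B^2|y|}{c_k|p_{k+1}|}.$$

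Hence $|(t,\alpha')|\le6B^2|y|/(c_k|p_{k+1}|)$, which is the claim for $k+1$.

At time $n$, (5) gives $\hat H=H$, so $e_{n+1}=0$. The register is empty $n$ steps later, and therefore $F_H^{2n+1}\equiv0$. Lemma 1 gives FxT-ISS, and (4) with $j=n+1$ gives (2). ∎

### C. Proof of Proposition 1

Let $\mathcal O$ be the open subset. Fix $p_0\ne0$ and take $e_0=H^{-1}p_0$. Let $W_k:=\operatorname{span}\{s_0,\dots,s_{k-1}\}$. Adding to $H$ a symmetric matrix that vanishes on $W_k$ leaves $p_0,\dots,p_k$ and $s_0,\dots,s_k$ unchanged.

We show by induction that, for each $k\le n-1$, some $H\in\mathcal O$ satisfies $p_0\notin HW_k$. This is trivial for $k=0$. Suppose that it holds for some $k\le n-2$, but that $p_0\in HW_{k+1}$. Then $s_k\notin W_k$.

Positive definiteness gives $HW_k\oplus W_k^\perp=\mathbb R^n$, while $\dim HW_{k+1}<n$. So there exists $y\in W_k^\perp\setminus HW_{k+1}$. Choose a symmetric $\Delta$ with $\Delta W_k=0$ and $\Delta s_k=y$. For small $t\ne0$, we have $H+t\Delta\in\mathcal O$ and

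$$(H+t\Delta)W_{k+1}\cap HW_{k+1}=HW_k.$$

Thus $p_0\notin(H+t\Delta)W_{k+1}$, which completes the induction.

Now take $H\in\mathcal O$ with $p_0\notin HW_{n-1}$. If $e_n\neq0$, we are done. Otherwise, $\bar s:=s_0+\dots+s_{n-1}$ satisfies $H\bar s=-p_0$, so it has a nonzero component $y$ orthogonal to $W_{n-1}$. For the gain $H+tyy^\top$, with $t\neq0$ small, the same steps produce $p_n=t|y|^2y\ne0$. ∎

### D. Proof of Proposition 2

Let $\Phi(p,z):=(-\kappa(p,z),\,z-\zeta(p,z))$, so that $x-F_H(x)=\Phi(He,z)$. FxT-ISS makes $DF_H(0)$ nilpotent. Hence

$$1=\det(I-DF_H(0))=\det D\Phi(0)\cdot\det H.\qquad ∎$$

### E. Proof of Theorem 2: (a)⇒(b)⇒(c)⇒(d)

The first implication is immediate. Under (b), we have $|F_H(x)|\le C|x|$ near the origin, and some iterate of $F_H$ vanishes. This gives (c).

Assume (c). Let $\bar F_H$ be the closed-loop map of the homogeneous approximation $K_0$. As $t\downarrow0$, the maps $t^{-1}F_H(t\,\cdot)$ converge to $\bar F_H$ locally uniformly, and so do their iterates. Thus $\bar F_H$ inherits the exponential bound. In particular,

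$$x-t\bar F_H(x)\neq0,\qquad x\ne0,\quad t\in[0,1].$$

If $He=0$, then $(e,0)$ is a fixed point of $\bar F_H$. So every $H\in\mathcal H$ is nonsingular.

Define $\Phi$ from $K_0$ as in Section V-D, and let

$$\Theta_t(e,p,z):=(1-t)(e,z)+t\Phi(p,z).$$

When $p=He$, this equals $x-t\bar F_H(x)$. Hence $\Theta_t(e,p,z)$ is a nonvanishing homotopy on $\mathcal E_d$ from $(e,z)$ to $\Phi(p,z)$. Likewise, $\Theta_t(H_0^{-1}p,p,z)$ is a nonvanishing homotopy from $(H_0^{-1}p,z)$ to $\Phi(p,z)$. Concatenating the two proves (d). ∎

### F. Proof of Theorem 2: (d)⇒(a)

*Step 1: Normalization.* We first show that $q=3$ can be used in Definition 1. Let $E:=\mathcal E\cap\mathbb S^{2n-1}$. The unit sphere of $\mathcal E_q$ is the $q$-fold suspension $\Sigma^qE$. Up to homotopy, the maps (3) are the suspensions of their normalized versions for $q=0$. So $q$ can always be increased.

To decrease it, note that by Tietze's theorem and compactness, the homotopy extends to $\Sigma^qE'$ for a small polyhedral neighborhood $E'$ of $E$ in $\mathbb S^{2n-1}$. Freudenthal's theorem [17, Ch. 8, Sec. 5] states that suspension is a bijection $[X,\mathbb S^j]\to[\Sigma X,\mathbb S^{j+1}]$ for finite complexes with $\dim X\le2j-2$ and $j\geq2$. For $X=\Sigma^qE'$ and $j=n+q-1$, this applies whenever $q\ge3$.

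Let the controller simulate three additional integrators $b$, and use $(H_0^{-1}p,b)$ as its residual. The gain becomes $\operatorname{diag}(H_0^{-1}H,I_3)$. After renaming, we may assume that the gains are $N\times N$, with $N:=n+3$, and that there is a homotopy

$$h_t:\mathcal E_0\to\mathbb R^N\setminus\{0\},\qquad h_0(e,p)=p,\quad h_1(e,p)=e.$$

Let $B$ bound $\|H\|$ on $\mathcal H$. Put $m:=2N$, and write $\theta=(\theta_p,\theta_w)$ for points of $\mathbb S^{m-1}$.

*Step 2: A drift with no invariant direction.* We construct a polynomial map $f(\theta,y)\in\mathbb R^N$ such that

$$\big(H\theta_w,\ f(\theta,H\theta_w)\big)\notin\mathbb R\theta\qquad\text{for all }\theta\in\mathbb S^{m-1},\ H\in\mathcal H. \tag{7}$$

Let $\mathcal Z$ be the set of pairs $(\theta,y)=(\theta,H\theta_w)$ for which $y=\mu\theta_p$ with $\mu\in\mathbb R$. On $\mathcal Z$ we have $\theta_p\ne0$, so $\mu$ is unique and continuous. Define, on $\mathcal Z$,

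$$f:=\begin{cases}\mu\theta_w-\theta_p,&|\mu|\le1,\\ \mu\theta_w-\mu^2h_{|\mu|-1}(\theta_w/\mu,\theta_p),&1\le|\mu|\le2,\\ 0,&|\mu|\ge2.\end{cases}$$

The middle expression is defined because $H(\theta_w/\mu)=\theta_p$. The three expressions agree where they overlap, and $f\ne\mu\theta_w$ in each case.

Near any point of $\overline{\mathcal Z}\setminus\mathcal Z$ we have $|\mu|>2$ on $\mathcal Z$, so $f$ extends continuously by zero. Any further continuous extension satisfies (7). By compactness, so does a sufficiently close polynomial approximation.

Define

$$X(\theta,y):=(I-\theta\theta^\top)\big(y,f(\theta,y)\big),\qquad c_0:=\min_{\theta,H}|X(\theta,H\theta_w)|_\infty>0,$$

$$\nu(\theta,y):=1/\max\{c_0,|X(\theta,y)|_\infty\},\qquad T:=\nu X.$$

For $|y|\le B$, these maps are Lipschitz, and $\nu$ lies between positive constants. Moreover, $|T(\theta,H\theta_w)|_\infty=1$.

*Step 3: A gate and a probing signal.* The gate is inspired by marker constructions in topological dynamics [15]. The probing signal uses the dimension count of delay-embedding theorems [14].

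Let $P:=26N$ and, for $a,T\in\mathbb R^m$, define

$$\chi(a,T):=\max_{1\le i\le m}\operatorname{sat}(4|T_i|-2)\operatorname{sat}\big(2-\operatorname{dist}(a_i,P\mathbb Z)\big).$$

**Lemma 2.** Let $|T|_\infty=1$. For $j=0,\dots,P-1$, suppose that $|a^{(j)}-a-jT|_\infty\le0.01$ and $|T^{(j)}-T|_\infty\le0.01$. Then $\chi(a^{(j)},T^{(j)})$ equals $1$ for at least one $j$, and equals $0$ for at least $6N$ values of $j$.

*Proof.* If $|T_i|=1$, some $a_i+jT_i$ lies within $1/2$ of $P\mathbb Z$. This gives the first claim.

Coordinate $i$ can make $\chi$ positive only if $|T_i|>0.49$ and $\operatorname{dist}(a_i+jT_i,P\mathbb Z)<2.01$. The numbers $a_i+jT_i$ lie in an interval of length less than $P$. That interval meets the $2.01$-neighborhood of $P\mathbb Z$ in at most two intervals, of total length at most $4.02$. So each coordinate accounts for at most $10$ values of $j$. At least $P-10m=6N$ values remain. ∎

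**Lemma 3.** There exist a smooth $2P\mathbb Z^m$-periodic map $\omega:\mathbb R^m\to\mathbb R^N$ and $\eta>0$ such that

$$\max_{j\in J}|\ell^\top\omega(a+jT)-c|\ge\eta$$

whenever $a\in\mathbb R^m$, $|T|_\infty=1$, $|\ell|=1$, $c\in\mathbb R$, and $J\subset\{0,\dots,P-1\}$ has at least $6N$ elements.

*Proof.* Let $\mathcal T$ be the finite-dimensional space of $\mathbb R^N$-valued trigonometric polynomials with this period and degree at most $P$. Its elements interpolate arbitrary values at any $P$ distinct points of the torus. To see this, use products of the functions $\sum_i(1-\cos(\pi(a_i-a_i')/P))$, each of which vanishes only at $a=a'$.

For $\frac12<|T|_\infty<2$, the points $a+jT$, $0\le j<P$, are distinct on the torus. So, for fixed $J$, the equations

$$\ell^\top\omega(a+jT)=c,\qquad j\in J,$$

are independent linear conditions on $\omega$. The parameters $(a,T,\ell,c)$ range over a manifold of dimension $2m+N=5N<|J|$. Hence the solutions $(\omega,a,T,\ell,c)$ form a manifold of dimension less than $\dim\mathcal T$, whose projection to $\mathcal T$ has measure zero.

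Choose $\omega$ outside these finitely many projections. Since $\omega$ is bounded and periodic, compactness gives $\eta$. ∎

*Step 4: An estimate of the gain.* Fix $\tau>0$. Suppose that $S$ has $N$ rows and that $Y=HS$ for some $H\in\mathcal H$. For $r>0$, define by functional calculus

$$\Pi:=\min\Big\{I,\frac{(SS^\top)^{1/2}}{\tau r}\Big\},\qquad\hat H:=YS^\dagger\Pi=H\Pi.$$

Then $\|\hat H\|\le B$, and

$$\|(H-\hat H)S\|\le B\tau r,\qquad \hat H=H\ \text{ if }\ \sigma_N(S)\ge\tau r. \tag{8}$$

We claim that $r\hat H$, extended by zero at $r=0$, is Lipschitz on the set of all such triples $(r,S,Y)$. The projection $[\cdot]_+$ onto the positive semidefinite cone is nonexpansive in the Frobenius norm. The matrix $(SS^\top)^{1/2}$ is a diagonal block of $[D]_++[-D]_+$, where $D=\begin{pmatrix}0&S\\S^\top&0\end{pmatrix}$. Therefore

$$r\Pi=rI-\big[rI-(SS^\top)^{1/2}/\tau\big]_+$$

is Lipschitz in $(r,S)$. For a second triple, marked by bars,

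$$rH\Pi-\bar r\bar H\bar\Pi=H(r\Pi-\bar r\bar\Pi)+\big(H(\bar S-S)+Y-\bar Y\big)\bar S^\dagger\bar r\bar\Pi.$$

Since $\|\bar S^\dagger\bar r\bar\Pi\|\le1/\tau$, the claim follows.

*Step 5: The controller.* Let $\delta>0$ be small, and put $\tau:=\delta^4$ and $L:=2P$. The memory consists of a vector $w\in\mathbb R^N$ and a shift register holding the last $L$ steps and residuals. Form $S:=S_L$, $Y:=Y_L$, and $S':=S_{L-1}$ as in Section V-B. Put

$$\xi:=(p,w),\qquad r:=|\xi|,\qquad\theta:=\xi/r.$$

Let $\mathcal I$ be a Lipschitz map on matrices with $\mathcal I(H)=H^{-1}$ on $\mathcal H$.

Let $\mathcal D$ be the closed cone of controller arguments for which $Y=HS$ for some $H\in\mathcal H$. On $\mathcal D$, set $s=w^+=0$ if $r=0$. If $r>0$, put $y:=\hat H\theta_w$ and $a:=\theta/\delta^2$, and define

$$\begin{aligned}
\lambda&:=\chi\big(a,T(\theta,y)\big)\operatorname{sat}\Big(\frac{\sigma_N(S')}{\tau r}-2\Big),\\
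\tilde s&:=\delta^2r\,\big[\nu(\theta,y)\theta_w+\delta\,\omega(a)\big],\\
\tilde w&:=w+\delta^2r\,\nu(\theta,y)f(\theta,y),\\
s&:=(1-\lambda)\tilde s-\lambda\,\mathcal I(\hat H)p,\qquad w^+:=(1-\lambda)\tilde w.
\end{aligned} \tag{9}$$

These outputs have the form $r\Lambda(\varphi/r)$, where

$$\varphi:=\big(\xi,\ r\hat H,\ \min\{\sigma_N(S'),3\tau r\}\big).$$

The map $\varphi$ is Lipschitz on $\mathcal D$ and satisfies $|\varphi|\le Cr$, while $\Lambda$ is bounded and Lipschitz on the range of $\varphi/r$. For $0<r\le\bar r$,

$$r\,|\varphi/r-\bar\varphi/\bar r|\le|\varphi-\bar\varphi|+C|r-\bar r|.$$

It follows that (9) is Lipschitz and homogeneous on $\mathcal D$.

Extend each component $\psi$ of (9) by McShane's formula [16],

$$\psi(o):=\inf_{o'\in\mathcal D}\big\{\psi(o')+\operatorname{Lip}(\psi)\,|o-o'|\big\}.$$

This preserves both properties. Together with the shift register, it defines a globally Lipschitz homogeneous controller.

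*Step 6: Termination.* Let $u=0$. All $O(\cdot)$ constants below are independent of $\delta$, of $H\in\mathcal H$, and of the solution.

For $k\ge L$, the register contains only genuine data, so (9) applies. If $\lambda_k>0$, then $\hat H_k=H$ by (8). Thus, for every value of $\lambda_k$,

$$\xi_{k+1}=(1-\lambda_k)\big(p_k+H\tilde s_k,\ \tilde w_k\big). \tag{10}$$

If $\xi_k=0$ for some $k\ge L$, it remains zero. Suppose, for a contradiction, that $\xi_k\ne0$ for $L\le k\le2L+1$. Then, for $L\le k\le2L$, we have $\lambda_k<1$ and

$$\theta_{k+1}=\theta_k+O(\delta^2),\qquad r_{k+1}\le(1+O(\delta^2))r_k. \tag{11}$$

Take $\delta$ small enough that $r_{k'}\le2r_k$ whenever $L\le k\le k'\le2L+1$.

We first show that

$$y_k=H\theta_{w,k}+O(\delta),\qquad L+1\le k\le2L. \tag{12}$$

There are two cases.

- If $\lambda_{k-1}>0$, then $\sigma_N(S')>2\tau r_{k-1}\ge\tau r_k$ at time $k-1$. All columns of that matrix belong to $S$ at time $k$. Hence $\hat H_k=H$.
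- If $\lambda_{k-1}=0$, then $\tilde s_{k-1}$ is a column of $S$ at time $k$. Dividing (8) by $\delta^2r_{k-1}$ gives
$$(H-\hat H_k)\big[\nu_{k-1}\theta_{w,k-1}+\delta\omega(a_{k-1})\big]=O(\delta^2).$$
Since $\nu$ is bounded below, (12) follows from (11).

Normalizing (10) and using (12), we obtain

$$\theta_{k+1}=\theta_k+\delta^2T(\theta_k,H\theta_{w,k})+O(\delta^3),\qquad L+1\le k\le 2L.$$

Let $k_0:=L+1$. Let $T_*$ and $\nu_*$ be the values of $T$ and $\nu$ at $(\theta_{k_0},H\theta_{w,k_0})$. Then $|T_*|_\infty=1$ and, for $k=k_0+j$ with $0\le j<2P$,

$$a_k=a_{k_0}+jT_*+O(\delta),\qquad T(\theta_k,y_k)=T_*+O(\delta),\qquad\nu_k=\nu_*+O(\delta).$$

For small $\delta$, Lemma 2 applies to both halves of this window. The first half gives a set $J\subset\{0,\dots,P-1\}$, with $|J|\ge6N$, such that $\chi=0$ at the times $k_0+J$. The second half gives a time $k_*\in[k_0+P,2L]$ at which $\chi=1$. Since $k_*-k_0\le L-1$, the steps taken at the times $k_0+J$ are columns of $S'$ at time $k_*$.

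Fix a unit vector $\ell$, and put $c:=-\nu_*\ell^\top\theta_{w,k_0}/\delta$. For $k=k_0+j$ with $j\in J$, we have $s_k=\tilde s_k$, so

$$\frac{\ell^\top s_k}{\delta^3r_k}=\ell^\top\omega(a_{k_0}+jT_*)-c\,(1+O(\delta))+O(\delta).$$

If $|c|\le2\sup|\omega|+2\eta$, the error terms are $O(\delta)$. Lemma 3 then shows that the right-hand side has modulus at least $\eta/2$ for some $j\in J$. For larger $|c|$, the term containing $c$ dominates, and the same bound holds for every $j\in J$.

As $\ell$ was arbitrary, at time $k_*$ we have

$$\sigma_N(S')\ge\frac\eta4\,\delta^3r_{k_*}\ge3\tau r_{k_*},$$

provided that $\delta\le\eta/12$. Hence $\lambda_{k_*}=1$, which is a contradiction.

Therefore $\xi_k=0$ for all $k\ge2L+1$, and the register is empty at time $3L+1=156N+1$. So $F_H^M\equiv0$ for every $H\in\mathcal H$. The closed loops have a common Lipschitz constant, and Lemma 1 gives (a). ∎

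## VI. CONCLUSIONS

The FxT-ISS property of the Newton loop in [1] can be obtained without knowing the gain matrix. For compact convex sets of nonsingular gains, a Lipschitz time-invariant controller settles the error in $n+1$ iterations, which is optimal in the worst case. For general compact sets, and among controllers that are semidifferentiable at the origin, fixed-time convergence is attainable whenever exponential convergence is, with a horizon linear in $n$.

The ISS gains obtained here are finite and linear, but we have not optimized them, and our bounds on them deteriorate quickly with dimension and conditioning. The trade-off between gain and horizon remains open. We also leave open whether controllers that are not semidifferentiable at the origin can handle sets that violate Definition 1.
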